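# Interactive *Q*-learning with many second-stage covariates: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

## Summary

Interactive Q-learning estimates a first-stage Q-function through a location-scale model for the second-stage treatment contrast. Laber, Linn and Stefanski proved asymptotic normality for a fixed number $p$ of second-stage regressors. We determine how fast $p$ can grow with the sample size $n$ in the absence of sparsity. The original estimator can fail beyond $p\asymp n^{1/2}$. If the residual density has smoothness $r\ge0$ at a single point, a corrected estimator is asymptotically normal for $p=o\{n^{(r+1)/(r+2)}\log n\}$. It does not use $r$, and the result holds uniformly and under misspecification. The threshold is exact, including the logarithm: the minimax rate is $n^{-1/2}+\{p/(n\log n)\}^{(r+2)/2}$. For the once-differentiable densities of the original theorem the threshold is $n^{2/3}\log n$, while a corrected normal location-scale estimator permits any power of $n$ below one.

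**Some key words:** Bias correction; Dynamic treatment regime; Minimax rate; Nonsmooth functional.

## 1. Introduction

The best first treatment for a patient depends on what can be gained by choosing the second treatment well. Interactive Q-learning, or IQ-learning, measures this gain by modelling the distribution of the second-stage treatment contrast (Laber et al., 2014; Linn et al., 2017). The main theorem of Laber et al. (2014) gives normal limits for two estimators of the first-stage Q-function. It concerns a fixed distribution in fixed dimension, and it takes joint asymptotic normality of the fitted components as an assumption. Second-stage histories can be long, however, and noise in a fitted contrast becomes bias once its absolute value is taken.

Later work on optimal values allows flexible regression estimators (Luedtke and van der Laan, 2016; Shi et al., 2020; Chen et al., 2025; Whitehouse et al., 2026). When the contrast has positive density at zero, the rate conditions in these papers call for a regression error of smaller order than $n^{-1/4}$. In a dense linear model this means $p=o(n^{1/2})$. Zhu et al. (2019) treat larger Q-learning models by assuming sparsity.

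We show that smoothness of the one-dimensional residual density, which Laber et al. (2014) already assume, allows this barrier to be passed, and we find exactly how far. Theorem 1 gives normal limits for corrected versions of both IQ-learning estimators in growing dimension. Theorem 2 gives the matching lower bound. Theorem 3 allows a nonparametric second stage that cannot be learned at rate $n^{-1/4}$. The optimal value in a single-stage problem is a special case of our target.

The construction combines several known ideas. Lepski et al. (1999) and Cai and Low (2011) approximate the absolute value by functions that can be estimated without bias, and prove lower bounds using two nearly indistinguishable priors. Koch et al. (2026) obtain logarithmic minimax rates for the optimal value across many experiments with weak signals. Perturbing a smooth mixing density at high frequencies is standard in deconvolution (Fan, 1991), and Pensky (2017) studies absolute moments of such a density. Our kernel is a flat-top kernel (Politis and Romano, 1999).

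We estimate a Taylor polynomial by products of independent estimators, following Robins et al. (2008), Zhou et al. (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The closest general result is the rate $n^{-1/2}+(p/n)^{s/2}$ of Koltchinskii and Li for a known functional of smoothness $s$. It does not apply here, because our functional depends on the unknown covariate distribution and smoothness is assumed only for the density of the true residual at one point. Our rate is also faster by a logarithmic factor than their expression with $s=r+2$.

## 2. IQ-Learning and Corrected IQ-Learning

### 2·1. Setup

We observe $n$ independent copies of $O=(X_1,A_1,X_2,A_2,Y)$, with treatments $A_t\in\{-1,1\}$ and histories $H_1=X_1$ and $H_2=(X_1,A_1,X_2)$. Write $S=(H_1,A_1)$, and let $E_n$ denote the sample mean. The Q-functions are

$$Q_2(H_2,A_2)=E(Y\mid H_2,A_2),\qquad Q_1(h_1,a_1)=E\{\max_{a_2}Q_2(H_2,a_2)\mid S=(h_1,a_1)\}.$$

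The point $(h_1,a_1)$ is fixed, and we abbreviate $Q_1(h_1,a_1)$ to $Q_1$.

Let $H_{2,0}$ and $H_{2,1}$ be vectors of features of $H_2$, of total dimension $p$. Put $D_0=(H_{2,0}^\top,0)^\top$, $D_1=(0,H_{2,1}^\top)^\top$ and $D=D_0+A_2D_1$. Define

$$\Sigma=E(DD^\top),\quad \beta^*=\Sigma^{-1}E(DY),\quad \varepsilon=Y-D^\top\beta^*,\quad \mu=D_0^\top\beta^*,\quad \Delta=D_1^\top\beta^*.$$

If the linear model is correct, then $\max_{a_2}Q_2(H_2,a_2)=\mu+|\Delta|$.

### 2·2. Location-Scale Working Models

Let $Z$ and $V$ be fixed-dimensional functions of $S$, each with first coordinate one, and let $z$ and $v$ be their values at $(h_1,a_1)$. We use linear mean models and a log-linear scale model, with population coefficients defined by

$$E\{Z(\mu-Z^\top\alpha^*)\}=0,\quad E\{Z(\Delta-Z^\top\theta^*)\}=0,\quad E[V\{(\Delta-Z^\top\theta^*)^2-e^{2V^\top\gamma^*}\}]=0. \tag{1}$$

Set $W=(\Delta-Z^\top\theta^*)e^{-V^\top\gamma^*}$, $m^*=z^\top\theta^*$ and $\sigma^*=e^{v^\top\gamma^*}$. For $\eta=(\theta,\gamma)$ let

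$$T_\eta(x,S)=z^\top\theta+e^{(v-V)^\top\gamma}(x-Z^\top\theta),\qquad T=T_{\eta^*}(\Delta,S)=m^*+\sigma^*W.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $I(m,\sigma)=\int|m+\sigma w|\phi(w)\,dw$. The normal and nonparametric location-scale estimators have targets

$$Q^N=z^\top\alpha^*+I(m^*,\sigma^*),\qquad Q^E=z^\top\alpha^*+E|T|.$$

Ordinary IQ-learning substitutes least squares fitted values for $\mu$ and $\Delta$. When $Z=V=1$, the target $Q^E=E(\mu+|\Delta|)$ is the single-stage optimal value under the linear model.

### 2·3. Corrected Means

We first construct an estimator of $Ef(\Delta,O)$ for a function $f(x,O)$ that is smooth in $x$. Derivatives of $f$ always refer to $x$. Let $\ell=\lceil\log n\rceil$, $K=\ell^4$ and $n_0=\lfloor n/\ell^6\rfloor$. Define $U_0=1$ and

$$U_l(x_1,\ldots,x_K)=\binom Kl^{-1}\sum_{j_1<\cdots<j_l}x_{j_1}\cdots x_{j_l}.$$

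After discarding at most three subjects, divide the sample into two halves, and each half into a training fold and an evaluation fold of equal size. Within half $i$, proceed as follows, using disjoint batches of training data throughout.

**M1** Compute the mean $\hat\Sigma$ of $DD^\top$ on one batch of size $n_0$. To *update* $\beta$ on a batch is to add to it the batch mean of $\hat\Sigma^{-1}D(Y-D^\top\beta)$.

**M2** For $j=1,\ldots,2K$, obtain $\tilde\beta_j$ by starting at zero and updating successively on $\ell$ batches of size $n_0$.

**M3** Divide the remaining training data into $K$ equal batches, discarding fewer than $K$ subjects. For $j\le K$, update $\tilde\beta_j$ on the $j$th batch to obtain $\hat\beta_j$.

**M4** For each evaluation subject, let $\tilde\Delta$ be a median of $D_1^\top\tilde\beta_j$ $(K<j\le2K)$, and compute

$$\hat f=\sum_{l=0}^K\frac{f^{(l)}(\tilde\Delta,O)}{l!}\,U_l(D_1^\top\hat\beta_1-\tilde\Delta,\ldots,D_1^\top\hat\beta_K-\tilde\Delta). \tag{2}$$

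**M5** Exchange the two folds and repeat. Let $M_if$ be the mean of $\hat f$ over half $i$.

The operator $M_i$ is linear. If $f$ does not depend on $x$, it reduces to the sample mean $E_{(i)}$ over half $i$. Define $M_i^0$ in the same way with $D_0$ in place of $D_1$.

### 2·4. Corrected IQ-Learning

Let $k$ be a function whose Fourier transform is real, even, infinitely differentiable, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For a constant $c_0\ge1$ put

$$q=\max(p,n^{1/2}),\qquad b=\Big(\frac{c_0q}{n\log n}\Big)^{1/2},\qquad F_b(x)=\int|x-bt|\,k(t)\,dt.$$

**CIQ1** For $i=1,2$, obtain $\hat\alpha_i$ and $\hat\eta_i=(\hat\theta_i,\hat\gamma_i)$ by solving

$$M_i^0\{Z(x-Z^\top\alpha)\}=0,\quad M_i\{Z(x-Z^\top\theta)\}=0,\quad M_i[V\{(x-Z^\top\theta)^2-e^{2V^\top\gamma}\}]=0.$$

**CIQ2** Set

$$\hat Q^N=\frac12\sum_{i=1}^2\{z^\top\hat\alpha_i+I(z^\top\hat\theta_i,e^{v^\top\hat\gamma_i})\},\qquad \hat Q^E=\frac12\sum_{i=1}^2\{z^\top\hat\alpha_i+M_i(F_b\circ T_{\hat\eta_{3-i}})\}.$$

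If any step is undefined, set the estimators to zero.

### 2·5. Asymptotic Theory

The dimension and distribution may change with $n$. Throughout, $p=O(n^{1-\delta})$ for a fixed $\delta\in(0,1/2]$. Fix $B\ge2$ and $r\ge0$. We use the following assumptions.

**(B1)** The matrix $\Sigma$ is nonsingular, $E(D_jD_j^\top)\preceq B\Sigma$ for $j=0,1$, $E(\varepsilon^4DD^\top)\preceq B\Sigma$, and
$$\mathrm{pr}\{\|\Sigma^{-1/2}D_0\|+\|\Sigma^{-1/2}D_1\|>B(p^{1/2}+t)\}\le e^{-t}\qquad(t\ge0).$$

**(B2)** We have $E(Y^8+\mu^8+\Delta^8+\|Z\|^8)\le B$ and $\|V\|\le B$. The eigenvalues of $E(ZZ^\top)$ and $E(VV^\top)$ are at least $1/B$, and (1) has a solution with $\|\gamma^*\|\le B$.

**(B3)** Within distance $1/B$ of $w_0=-m^*/\sigma^*$, the residual $W$ has a density $\kappa$ satisfying $|\kappa(w_0+y)-\kappa_0(y)|\le B|y|^r$. Here $\kappa_0$ is a polynomial of degree at most $r$ with coefficients bounded by $B$.

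The bounds on $E(D_jD_j^\top)$ hold when both second-stage treatment probabilities are bounded away from zero. The tail condition allows Gaussian regressors and series regressors with leverage of order $p$. For $r=0$, (B3) asks only for a locally bounded density. A continuously differentiable density, as in assumption (A3) of Laber et al. (2014), satisfies it with $r=1$ for some $B$.

For a function $f(x,S)$ define

$$\mathcal If=f(\Delta,S)-Ef(\Delta,S)+E\{f'(\Delta,S)D_1^\top\}\Sigma^{-1}D\varepsilon,$$

and define $\mathcal I_0$ likewise with $(\mu,D_0)$ in place of $(\Delta,D_1)$. Let $\Psi=2E(VV^\top e^{2V^\top\gamma^*})$, and let $\dot T$ be the gradient of $T_\eta(\Delta,S)$ at $\eta^*$. The influence functions are

$$
\begin{aligned}
\psi_\alpha&=\{E(ZZ^\top)\}^{-1}\mathcal I_0\{Z(x-Z^\top\alpha^*)\},\qquad
\psi_\theta=\{E(ZZ^\top)\}^{-1}\mathcal I\{Z(x-Z^\top\theta^*)\},\\
\psi_\gamma&=\Psi^{-1}\Big(\mathcal I[V\{(x-Z^\top\theta^*)^2-e^{2V^\top\gamma^*}\}]-2E\{(\Delta-Z^\top\theta^*)VZ^\top\}\psi_\theta\Big),\\
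\psi^N&=z^\top\psi_\alpha+\{2\Phi(m^*/\sigma^*)-1\}z^\top\psi_\theta+2\sigma^*\phi(m^*/\sigma^*)v^\top\psi_\gamma,\\
\psi^E&=z^\top\psi_\alpha+\mathcal I|T_{\eta^*}|+E\{\operatorname{sgn}(T)\dot T\}^\top(\psi_\theta^\top,\psi_\gamma^\top)^\top.
\end{aligned}
$$

These are the expressions obtained by linearizing the plug-in estimators based on (1) in fixed dimension, so the correction adds no variance term. All proofs are in the Supplementary Material below.

**Theorem 1 (Asymptotic normality).** *There is a constant $c_*$, depending only on $B,\delta,z,v$ and $k$, such that the following statements hold for each fixed $c_0\ge c_*$, uniformly over distributions satisfying the stated assumptions.*

1. *Under (B1) and (B2),*
$$\hat Q^N-Q^N=E_n\psi^N+o_p(n^{-1/2}).$$

2. *Under (B1)–(B3),*
$$\hat Q^E-Q^E=E_n\psi^E+\mathcal B_n+o_p(n^{-1/2}),\qquad \mathcal B_n=E\{F_b(T)-|T|\}=O(b^{r+2}). \tag{3}$$
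*In particular, $\mathcal B_n=o(n^{-1/2})$ if*
$$p=o\{n^{(r+1)/(r+2)}\log n\}. \tag{4}$$

*Both influence functions have mean zero and bounded variance. If the relevant variance is bounded away from zero, then $n^{1/2}(\hat Q^N-Q^N)/\mathrm{var}(\psi^N)^{1/2}$ converges in distribution to $N(0,1)$, and under (4) so does $n^{1/2}(\hat Q^E-Q^E)/\mathrm{var}(\psi^E)^{1/2}$.*

None of the working models has to be correct in Theorem 1. The next conditions describe correct specification.

**(C0)** $Q_2(H_2,A_2)=D^\top\beta^*$ and $E(\mu\mid S)=Z^\top\alpha^*$.

**(C1)** $W$ is standard normal and independent of $S$.

**(C2)** $W$ is independent of $S$.

**Corollary 1.** *Assume (C0). Then $Q^N=Q_1$ under (C1), and $Q^E=Q_1$ under (C2). In either case, suppose the conditions for the corresponding normal limit in Theorem 1 hold. Compute the estimator on each of a fixed number, at least two, of disjoint subsamples of equal size. The Student $t$ interval formed from these values has coverage for $Q_1$ converging uniformly to its nominal level.*

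This use of subsamples follows Ibragimov and Müller (2010).

*Remark 1.* Theorem 1 needs neither the joint normality assumptions (A1N) and (A1E) of Laber et al. (2014) nor their Donsker assumption (A2). It is stated for linear and log-linear working models, whereas their assumptions are phrased for general parametric models. We also fit the scale from squared residuals rather than log absolute residuals. This choice can change $Q^E$ under misspecification, but not under (C2). Like their (A3), our (B3) excludes an atom of $T$ at zero.

*Remark 2.* The estimators do not use $r$, but the choice of $c_0$ depends on $B$ and $\delta$. The batch sizes were chosen to simplify the proofs and require very large samples. We make no claim about small-sample performance.

## 3. Optimality

Fix $Z$ and $V$ such that some distribution of $S$ meets their requirements in (B2), and take $B$ sufficiently large. Let $\mathcal P_n$ be the class of distributions with $p\ge4$ second-stage regressors that satisfy (B1)–(B3), (C0) and (C2). By Theorem 1, $\hat Q^E-Q_1=O_p(\rho_n)$ uniformly over $\mathcal P_n$, where

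$$\rho_n=n^{-1/2}+\Big(\frac p{n\log n}\Big)^{(r+2)/2}.$$

**Theorem 2 (Sharpness).**

1. *There is $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde Q}\ \sup_{\mathcal P_n}\ \mathrm{pr}(|\tilde Q-Q_1|\ge c\rho_n)\ge1/4.$$

2. *An estimator satisfying $\tilde Q-Q_1=E_n\psi^E+o_p(n^{-1/2})$ uniformly over $\mathcal P_n$ exists if and only if (4) holds.*

Thus uniform root-$n$ consistency is possible exactly when $p=O\{n^{(r+1)/(r+2)}\log n\}$, and one estimator is rate optimal for every $r$. The uncorrected estimator does not benefit from smoothness in this way.

**Proposition 1.** *Let $Z=V=1$ and $p/n^{1/2}\to\infty$. There are distributions in $\mathcal P_n$, with a fixed infinitely differentiable $\kappa$, under which the nonparametric location-scale estimator $\hat Q_1^{\mathrm{IQ},E}$ of Laber et al. (2014) satisfies $n^{1/2}(\hat Q_1^{\mathrm{IQ},E}-Q_1)\to\infty$ in probability.*

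## 4. Nonlinear Second-Stage Q-Functions

A large linear model can serve as an approximation to a nonlinear $Q_2$. Write $Q_2(H_2,A_2)=\mu^\circ+A_2\Delta^\circ$, where $\mu^\circ$ and $\Delta^\circ$ are functions of $H_2$. Suppose the randomization probabilities $\varpi(a\mid H_2)\ge1/B$ are known. Then $Y_0=Y/\{2\varpi(A_2\mid H_2)\}$ and $Y_1=A_2Y_0$ have conditional means $\mu^\circ$ and $\Delta^\circ$ given $H_2$.

In CIQ1 and CIQ2, replace each $M_if$ by $M_if^\circ$, where

$$f^\circ(x,O)=f(x,S)+f'(x,S)(Y_1-x)$$

is the usual one-step augmentation. For $M_i^0$ use $Y_0$ in place of $Y_1$. Define the quantities in Section 2·2 from $(\mu^\circ,\Delta^\circ)$. In the influence functions, replace $\Delta$ by $\Delta^\circ$ and $\mathcal If$ by $f^\circ(\Delta^\circ,O)-Ef(\Delta^\circ,S)$, and change $\mathcal I_0$ likewise.

**Theorem 3.** *Assume (B1), $|Y|\le B$, and (B2) and (B3) for $(\mu^\circ,\Delta^\circ)$. Suppose $|\Delta-\Delta^\circ|\le n^{-1/4}/\log n$ almost surely. Then, for sufficiently large $c_0$, part 2 of Theorem 1 and its normal limit hold for the modified estimator. If also $E(\mu^\circ\mid S)=Z^\top\alpha^*$ and (C2) holds, the target is $Q_1$.*

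*Remark 3.* Only the approximation error has to be smaller than $n^{-1/4}$. Suppose that each treatment sequence has probability bounded below and that, given it, the covariates have a density on $[0,1]^d$ bounded above and below. Let $Q_2$ be Hölder of order $s$. Use piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid for each treatment sequence, with $p\asymp n^{(r+1)/(r+2)}$. Equivalence of norms on the polynomials in each cell gives (B1) and $|\Delta-\Delta^\circ|=O(p^{-s/d})$.

Under the remaining assumptions of Theorem 3, root-$n$ inference is therefore possible when $s>d(r+2)/(4r+4)$. For $r=1$ this is $s>3d/8$, whereas regression error $o_p(n^{-1/4})$ over a Hölder ball requires $s>d/2$. We do not claim that this Hölder threshold is sharp.

## Supplementary Material

### S1. Conventions and second-stage estimators

We argue along an arbitrary sequence of distributions satisfying the assumptions, which gives uniformity. Inequalities are for large $n$. Constants $C$ may change from line to line. In Sections S1–S4 they do not depend on $c_0$ or on the derivative order $l$, and only the constant in the bias bound depends on $r$. We write $\tau_n$ for any deterministic quantity that is $O(n^{-a})$ for every $a$, and $\|\cdot\|_2$ for the $L_2$ norm. The bandwidth satisfies

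$$n^{-1/4}(\log n)^{-1/2}\le b=O(n^{-\delta/2}).$$

Replacing each $D_j$ by $\Sigma^{-1/2}D_j$ leaves all fitted values unchanged, so in Sections S1–S4 we take $\Sigma=I_p$. Put $D_+=\|D_0\|+\|D_1\|$ and $G_0=\{D_+\le2Bq^{1/2}\}$. By (B1), $E(D_+^a1_{G_0^c})=\tau_n$ for each fixed $a\ge0$. It follows from this and (B1) that, for any square-integrable $g$,

$$E(\|D\|^2DD^\top)\preceq CqI_p,\qquad E(\varepsilon^2DD^\top)\preceq CI_p,\qquad \|E(gD_j)\|\le C\|g\|_2. \tag{5}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $N_j$ are independent centred symmetric $p\times p$ matrices with $\|N_j\|\le R$ and $\|\sum EN_j^2\|\le s^2$, then

$$\mathrm{pr}\big(\|\textstyle\sum N_j\|\ge t\big)\le2p\exp\{-t^2/(2s^2+2Rt/3)\}.$$

Apply it to the centred matrices $1_{G_0}DD^\top$, with $R=Cq$, $s^2=Cqn_0$ and $t=n_0n^{-\delta/4}/4$. With probability tending to one, $\Omega=\hat\Sigma^{-1}$ exists and $\|\Omega-I_p\|\le n^{-\delta/4}$. We condition on such an $\Omega$.

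**Lemma 1.** *Write $\nu(e)=\|E(ee^\top)\|$. Then $\nu(\tilde\beta_j-\beta^*)\le C/n_0$. The $\hat\beta_j$ are independent and identically distributed, with mean $\bar\beta$ and covariance $\Gamma$ satisfying $\|\bar\beta-\beta^*\|\le\tau_n$ and $\|\Gamma\|\le CK/n$. Moreover, $\xi_j=\hat\beta_j-\bar\beta$ is the mean of $D\varepsilon$ over the $j$th batch in M3, plus a centred remainder $\zeta_j$ with $\nu(\zeta_j)=o(1/n)$.*

*Proof.* Let $E_N$ be the mean over a fresh batch of size $N\ge n_0$. An update changes the error $e$ to $e^+=E_N(D\varepsilon)+\zeta$, where

$$\zeta=(I_p-\Omega)e+\Omega\{I_p-E_N(DD^\top)\}e+(\Omega-I_p)E_N(D\varepsilon).$$

Since $E(D\varepsilon)=0$, we have $Ee^+=(I_p-\Omega)Ee$. For positive semidefinite $M$, (5) gives $E(DD^\top MDD^\top)\preceq Cq\|M\|I_p$. As $e$ is independent of the batch,

$$\nu(\zeta)\le C\{(n^{-\delta/2}+q/N)\nu(e)+n^{-\delta/2}/N\}\le Cn^{-\delta/2}\{\nu(e)+1/N\}.$$

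Hence $\nu(e^+)\le C/N+Cn^{-\delta/2}\nu(e)$. Initially $\nu(e)=\|\beta^*\|^2\le EY^2$. After $\ell$ updates, $\nu(e)\le C/n_0$ and $\|Ee\|\le Cn^{-\delta\ell/4}$.

Steps M1 and M2 use $(1+2K\ell)n_0=o(n)$ subjects, so the last update has $N\sim n/(4K)$. Its remainder has $\nu(\zeta)\le Cn^{-\delta/2}/n_0=o(1/n)$, and centring does not increase $\nu$. ∎

### S2. Linearization of corrected means

**Lemma 2.** *Assume (B1) and $EY^2\le C$. Let $f$, which may depend on $n$, satisfy the following for all $l\ge1$, where $\bar f_l=E\{f^{(l)}(\Delta,O)\mid H_2\}$:*

*(F1) $\sup_{|x-\Delta|\le1}|f^{(l)}(x,O)|\le(C/b)^l\Lambda(O)$, with $\|\Lambda\|_2\le C$;*

*(F2) $\|f^{(l)}(\Delta,O)\|_2\le C^lb^{1/2-l}$;*

*(F3) $\|\bar f_1\|_2\le C$, and $\|\bar f_l\|_2\le C^lb^{3/2-l}$ for $l\ge2$.*

*If $c_0$ is sufficiently large in terms of these constants, $B$ and $\delta$, then*

$$M_if=E_{(i)}f(\Delta,O)+E(\bar f_1D_1)^\top E_{(i)}(D\varepsilon)+o_p(n^{-1/2}).$$

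*The same holds for $M_i^0$ with $(\mu,D_0)$ in place of $(\Delta,D_1)$.*

*Proof.* Consider one assignment of training and evaluation folds.

*Step 1: the pilot.* Fix a subject in $G_0$. By Lemma 1, each $D_1^\top\tilde\beta_j$ has mean squared error at most $Cq/n_0\le C\ell^7b^2$. For a suitable $C_1$, its error exceeds $C_1\ell^{7/2}b$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median does so with probability at most $e^{-K/8}$. Thus

$$G=G_0\cap\{|\tilde\Delta-\Delta|\le C_1\ell^{7/2}b\}$$

has $\mathrm{pr}(G^c)\le\tau_n$. By Markov's inequality, a bound of this form also holds conditionally on $(\tilde\beta_j)_{j>K}$, with probability tending to one. Condition on such pilots. Then $\tilde\Delta$ and $1_G$ are fixed functions of $H_2$, and the distribution of the $\hat\beta_j$ is unchanged. With probability tending to one, every evaluation subject lies in $G$.

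*Step 2: recentring.* Let $\mathcal T$ be the degree-$K$ Taylor polynomial of $f(\cdot,O)$ at $\tilde\Delta$. The expression

$$\sum_{l=0}^K\mathcal T^{(l)}(c)\,U_l(x_1-c,\ldots,x_K-c)/l!$$

is symmetric, is affine in each $x_j$, and equals $\mathcal T(x)$ when all $x_j=x$. A symmetric multi-affine function is a linear combination of $U_0,\ldots,U_K$, so it is determined by its values on the diagonal. The expression therefore does not depend on $c$, and we may recentre (2) at $\bar\Delta=D_1^\top\bar\beta$:

$$1_G\hat f=t_0+R,\qquad R=\sum_{l=1}^K\frac{t_l}{l!}U_l(D_1^\top\xi_1,\ldots,D_1^\top\xi_K),\qquad t_l=1_G\mathcal T^{(l)}(\bar\Delta).$$

On $G$ we have $|\bar\Delta-\Delta|\le\tau_n$ and $|\bar\Delta-\tilde\Delta|\le C\ell^{7/2}b=o(1)$. Put $j=K+1-l$. Taylor's theorem, (F1) and the inequality $y^j/j!\le2^{-j}e^{2y}$ give

$$|\mathcal T^{(l)}(\bar\Delta)-f^{(l)}(\bar\Delta,O)|\le\Lambda\Big(\frac Cb\Big)^l\frac{(C\ell^{7/2})^j}{j!}\le\Lambda\Big(\frac{2C}b\Big)^l2^{-K}e^{2C\ell^{7/2}}.$$

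Since $K=\ell^4$, another application of (F1) yields

$$|t_l-1_Gf^{(l)}(\Delta,O)|\le\tau_n(C/b)^l\Lambda\qquad(0\le l\le K). \tag{6}$$

Consequently $t_l$ obeys the bounds in (F2), and $\bar t_l=E(t_l\mid H_2)$ obeys those in (F3). Also, the evaluation mean of $t_0$ equals that of $f(\Delta,O)$ up to $o_p(n^{-1/2})$.

*Step 3: variation within the evaluation fold.* Write $U_l(x^\top\xi)$ for $U_l(x^\top\xi_1,\ldots,x^\top\xi_K)$. The $\xi_j$ are independent and centred, so for fixed vectors $x$ and $y$,

$$E\{U_l(x^\top\xi)U_{l'}(y^\top\xi)\}=1_{l=l'}\binom Kl^{-1}(x^\top\Gamma y)^l. \tag{7}$$

We have $l!\binom Kl\ge(K/e)^l$, and $D_1^\top\Gamma D_1\le CKq/n$ on $G$. Therefore

$$ER^2\le\sum_{l=1}^K\frac{(Cq/n)^l}{l!}\|t_l\|_2^2\le b\exp\Big(\frac{Cq}{nb^2}\Big)=bn^{C/c_0}. \tag{8}$$

This tends to zero if $c_0\ge4C/\delta$. Let $P$ denote integration over a new subject with the training data fixed. By (8) and the conditional Chebyshev inequality, the evaluation mean of $R$ is $PR+o_p(n^{-1/2})$.

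*Step 4: higher-order training terms.* Write $PR=\sum_{l=1}^KR_l$, where $R_l=P\{\bar t_lU_l(D_1^\top\xi)\}/l!$. By (7) these terms are orthogonal, and

$$ER_l^2=\frac{E\{\bar t_l\bar t_l'(D_1^\top\Gamma D_1')^l\}}{(l!)^2\binom Kl},$$

where primes here denote an independent subject. Let $l\ge2$. We use $2|\bar t_l\bar t_l'|\le(\bar t_l^2+\bar t_l'^2)1_G1_{G'}$ and bound $l-2$ of the factors $|D_1^\top\Gamma D_1'|$ by $Cq\|\Gamma\|$. The numerator is then at most

$$(Cq\|\Gamma\|)^{l-2}E\{\bar t_l^2D_1^\top\Gamma E(D_1'D_1'^\top)\Gamma D_1\}\le C^lq^{l-1}\|\Gamma\|^l\|\bar t_l\|_2^2.$$

This saves a factor $q$ relative to Step 3. By (F3),

$$E\Big(\sum_{l=2}^KR_l\Big)^2\le\frac{b^3}q\exp\Big(\frac{Cq}{nb^2}\Big)=\frac{c_0\,bn^{C/c_0}}{n\log n}=o(1/n)$$

for sufficiently large $c_0$.

*Step 5: the linear term.* We have $R_1=E(\bar t_1D_1)^\top K^{-1}\sum_j\xi_j$. By (5), $w=E(\bar f_1D_1)$ is bounded. By (6) and $E(D_+^21_{G^c})\le\tau_n$, we have $\|E(\bar t_1D_1)-w\|\le\tau_n$. The batches in M3 cover a fraction $1-o(1)$ of the training fold. Lemma 1 therefore shows that $R_1$ is the training mean of $w^\top D\varepsilon$ plus $o_p(n^{-1/2})$.

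Averaging over the two assignments of folds proves the claim. The argument for $M_i^0$ is identical. ∎

### S3. The smoothed absolute value

Put $g_b(x)=F_b(x)-|x|$, $\lambda(x)=(1+|x|/b)^{-2}$ and $\mathcal N_n=\{\eta:\|\eta-\eta^*\|\le n^{-1/2}\log n\}$. By (B2), $\alpha^*$ and $\eta^*$ are bounded. On $\mathcal N_n$, the first two $\eta$-derivatives of $T_\eta(\Delta,S)$ are bounded by $C(1+\|Z\|+|\Delta|)$. Hence

$$\|T_\eta(\Delta,S)-T\|_2\le Cn^{-1/2}\log n\qquad(\eta\in\mathcal N_n). \tag{9}$$

**Lemma 3.** *We have $|g_b|\le Cb$, $|F_b'-\operatorname{sgn}|\le C\lambda$, and $|F_b^{(l)}|\le C^lb^{1-l}\lambda$ for $l\ge2$. Under (B2) and (B3), $|Eg_b(T)|\le Cb^{r+2}$, and $E\lambda\{T_\eta(\Delta,S)\}\le Cb$ for $\eta\in\mathcal N_n$.*

*Proof.* The kernel is even and rapidly decreasing. Its integral is one and all its other moments vanish. Thus $g_b(x)=bg_1(x/b)$, where $g_1$ is even and

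$$g_1(x)=2\int_x^\infty(t-x)k(t)\,dt\qquad(x\ge0).$$

Both $g_1$ and $g_1'$ decrease faster than any power, which gives the first two bounds. Next, $F_b''(x)=2k(x/b)/b$. Fourier inversion and two integrations by parts give $|k^{(j)}(x)|\le C(j+1)^2(1+|x|)^{-2}$, which proves the third.

All moments of $g_1$ vanish. For odd order this follows from symmetry, and for even $j\ge0$,

$$\int x^jg_1(x)\,dx=\frac2{(j+1)(j+2)}\int t^{j+2}k(t)\,dt=0.$$

On a fixed neighbourhood of zero, the density of $T$ is a polynomial with bounded coefficients plus $O(|x|^r)$. Outside that neighbourhood, $g_b$ and its integrals against fixed powers of $x$ are $\tau_n$. The polynomial therefore contributes $\tau_n$ to $Eg_b(T)$, and the remainder contributes at most $C\int|g_b(x)||x|^r\,dx\le Cb^{r+2}$.

Finally, (B3) and $B\ge2$ give $\kappa\le3B$ near $w_0$, so $E\lambda(T)\le Cb$. The function $\lambda^{1/2}$ is Lipschitz with constant $1/b$. By (9),

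$$E\lambda\{T_\eta(\Delta,S)\}\le Cb+C(\log n)^2/(nb^2)\le Cb.\qquad∎$$

Call $f(x,S)$ *admissible* if $\|f'(\Delta,S)\|_2\le C$ and there is a function $\lambda_f$ of $H_2$, with $0\le\lambda_f\le1$ and $E\lambda_f\le Cb$, such that for all $l\ge2$,

$$\sup_x|f^{(l)}(x,S)|\le C^lb^{1-l},\qquad \sup_{|x-\Delta|\le b}|f^{(l)}(x,S)|\le C^lb^{1-l}\lambda_f. \tag{10}$$

Admissible functions satisfy (F1)–(F3) with $\Lambda=1+|f'(\Delta,S)|$. For such functions, provided $f(\Delta,S)$ is integrable, Lemma 2 reads

$$M_if=Ef(\Delta,S)+E_{(i)}\mathcal If+o_p(n^{-1/2}). \tag{11}$$

The linear and quadratic functions used below are admissible with $\lambda_f=b$, by (B2). For $\eta\in\mathcal N_n$, the function $f_\eta=F_b\circ T_\eta$ is admissible with $\lambda_f=\lambda\{T_\eta(\Delta,S)\}$. This follows from Lemma 3, because $T_\eta$ is affine in $x$ with bounded slope.

### S4. Proofs of Theorem 1, Corollary 1 and Theorem 3

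*Proof of Theorem 1.* By linearity of $M_i$ and (11),

$$\hat\theta_i-\theta^*=\{E_{(i)}(ZZ^\top)\}^{-1}M_i\{Z(x-Z^\top\theta^*)\}=E_{(i)}\psi_\theta+o_p(n^{-1/2}).$$

In the same way, $\hat\alpha_i-\alpha^*=E_{(i)}\psi_\alpha+o_p(n^{-1/2})$. Expanding the square gives

$$M_i\{V(x-Z^\top\hat\theta_i)^2\}=M_i\{V(x-Z^\top\theta^*)^2\}-2M_i\{(x-Z^\top\theta^*)VZ^\top\}(\hat\theta_i-\theta^*)+O_p(1/n).$$

By (11) and (1), the equation for $\gamma$ becomes

$$E_{(i)}(Ve^{2V^\top\gamma})-E_{(i)}(Ve^{2V^\top\gamma^*})=\Psi E_{(i)}\psi_\gamma+o_p(n^{-1/2}),$$

where the right side does not depend on $\gamma$. The left side is the gradient of a convex function. Its derivative is Lipschitz near $\gamma^*$ and equals $\Psi+o_p(1)$ at $\gamma^*$, and the eigenvalues of $\Psi$ are bounded below. By the inverse function theorem and convexity, there is a unique root with probability tending to one, and $\hat\gamma_i-\gamma^*=E_{(i)}\psi_\gamma+o_p(n^{-1/2})$. Part 1 follows from the delta method, since $\partial_mI=2\Phi(m/\sigma)-1$ and $\partial_\sigma I=2\phi(m/\sigma)$.

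For part 2, write $\hat\eta=\hat\eta_{3-i}$. It is independent of half $i$ and lies in $\mathcal N_n$ with probability tending to one. Since (11) holds for $f_{\eta_n}$ along every deterministic sequence $\eta_n\in\mathcal N_n$, we may apply it conditionally on $\hat\eta$. By Lemma 3 and (9), uniformly on $\mathcal N_n$,

$$\|f_\eta(\Delta,S)-|T|\|_2\to0,\qquad \|F_b'\{T_\eta(\Delta,S)\}-\operatorname{sgn}T\|_2\le\frac{C\log n}{bn^{1/2}}+Cb^{1/2}\to0.$$

By (5), $\|\mathcal If\|_2\le C\{\|f(\Delta,S)\|_2+\|f'(\Delta,S)\|_2\}$. Thus $\|\mathcal If_\eta-\mathcal I|T_{\eta^*}|\|_2\to0$. With $\mathcal J(\eta)=Ef_\eta(\Delta,S)$, we obtain

$$M_if_{\hat\eta}=\mathcal J(\hat\eta)+E_{(i)}\mathcal I|T_{\eta^*}|+o_p(n^{-1/2}).$$

The Hessian of $\mathcal J$ is bounded by $C/b$ on $\mathcal N_n$, and $\nabla\mathcal J(\eta^*)=E\{\operatorname{sgn}(T)\dot T\}+o(1)$. Since $1/(nb)=o(n^{-1/2})$,

$$\mathcal J(\hat\eta)=E|T|+\mathcal B_n+E\{\operatorname{sgn}(T)\dot T\}^\top(\hat\eta-\eta^*)+o_p(n^{-1/2}).$$

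Averaging over $i$ gives the expansion in (3), and Lemma 3 bounds $\mathcal B_n$. If $p$ satisfies (4), then so does $q$, and hence $b^{r+2}=o(n^{-1/2})$.

By (B2) and (5), each influence function $\psi$ is a centred variable with bounded fourth moment plus a term $w^\top D\varepsilon$ with $\|w\|\le C$. Its variance is therefore bounded. Splitting on $G_0$ and using (B1) and $E\varepsilon^8\le C$ gives $E(w^\top D\varepsilon)^4\le Cq+\tau_n$. Thus $E\psi^4/n\to0$, and Lyapunov's theorem gives the normal limits. ∎

*Proof of Corollary 1.* Under (C2), the distribution of $\Delta$ given $S=(h_1,a_1)$ is that of $T$. With (C0) this gives $Q_1=Q^E$, which equals $Q^N$ under (C1). After centring at $Q_1$ and dividing by a common scale, the subsample estimators converge to independent standard normal variables. The continuous mapping theorem gives the $t$ limit. ∎

*Proof of Theorem 3.* Put $d_n=n^{-1/4}/\log n$, so that $d_n\le b$. Let $f$ be admissible with $\Delta^\circ$ in place of $\Delta$. For $l\ge1$,

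$$(f^\circ)^{(l)}(x,O)=f^{(l+1)}(x,S)(Y_1-x)-(l-1)f^{(l)}(x,S).$$

Since $Y_1-\Delta$ is bounded, (10) gives (F1) and (F2) for $f^\circ$. Conditioning on $H_2$ replaces $Y_1-\Delta$ by $\Delta^\circ-\Delta$. Hence the conditional mean of $(f^\circ)^{(l)}(\Delta,O)$ has $L_2$ norm at most $C^lb^{3/2-l}$ for every $l\ge1$. This gives (F3), and the case $l=1$ shows that the coefficient of $E_{(i)}(D\varepsilon)$ in Lemma 2 tends to zero.

Next,

$$f^\circ(\Delta,O)-f^\circ(\Delta^\circ,O)=\int_{\Delta^\circ}^{\Delta}f''(x,S)(Y_1-x)\,dx.$$

The mean of this variable is at most $Cd_n^2E\lambda_f/b=o(n^{-1/2})$ in absolute value, and its $L_2$ norm is at most $Cd_nb^{-1/2}=o(1)$. Therefore

$$M_if^\circ=E_{(i)}f^\circ(\Delta^\circ,O)+o_p(n^{-1/2}),$$

which is (11) for the modified $\mathcal I$.

The map $f\mapsto M_if^\circ$ is linear and reduces to $E_{(i)}$ on functions free of $x$. The modified $\mathcal I$ satisfies the same $L_2$ bound as before, and $\hat\alpha_i$ is now the least squares coefficient of $Y_0$ on $Z$. The proof of Theorem 1 therefore applies, and the influence functions have bounded fourth moments. The identification of $Q_1$ is as in Corollary 1. ∎

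### S5. Proofs of Theorem 2 and Proposition 1

Let $J=p-2$. Take the following variables to be independent: $S$, with a fixed distribution meeting the requirements in (B2); $L$, uniform on $\{1,\ldots,J\}$; $A_2$, uniform on $\{-1,1\}$; $\varepsilon\sim N(0,1)$; and $X$, with an even, infinitely differentiable density $\omega$ supported in $[-1,1]$ and positive at zero. Set

$$H_{2,0}=1,\qquad H_{2,1}=(1_{L=1},\ldots,1_{L=J},X)^\top,\qquad Y=\mu+A_2(\vartheta_L+uX)+\varepsilon, \tag{12}$$

where $|\mu|\le1$, $|\vartheta_j|\le2$ and $0<u\le1$.

Here $\Sigma=\mathrm{diag}(1,J^{-1},\ldots,J^{-1},EX^2)$, and (B1) holds. The contrast $\Delta=\vartheta_L+uX$ is independent of $S$, so only the intercepts in (1) can be nonzero. Thus (C0) and (C2) hold, and $T=\Delta$. Suppose that the density of $\Delta$ is bounded and has an expansion at zero of the form in (B3), with fixed constants. Then its variance is bounded below, and the distribution belongs to $\mathcal P_n$ for large $B$.

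The main step is to show that the smoothing bias $\mathcal B_n$ cannot be estimated. An overly accurate estimator of $Q_1$, subtracted from $\hat Q^E$, would estimate it.

**Lemma 4.** *Let $u=\{p/(n\log n)\}^{1/2}/8$. There is $c_2>0$ such that, along any subsequence on which $n^{1/2}u^{r+2}$ is bounded away from zero, every sequence of statistics $\tilde{\mathcal B}$ satisfies*

$$\liminf\ \sup_{\mathcal P_n}\ \mathrm{pr}(|\tilde{\mathcal B}-\mathcal B_n|\ge c_2u^{r+2})\ge1/2.$$

*Proof.* On such a subsequence, eventually $q=p$, so that $b=8c_0^{1/2}u$. Also $J\ge p/2=32nu^2\log n$. We use (12) with $\mu=0$.

*Step 1: two priors.* Let $\chi$ have a nonzero, nonnegative, even, infinitely differentiable Fourier transform $\hat\chi$ supported in $\{1/2\le|t|\le1\}$. Since $|X|\le1$,

$$E\chi(X)=(2\pi)^{-1}\int\hat\chi(t)E\cos(tX)\,dt>0.$$

Let $\iota$ be a smooth cutoff function that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define

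$$\chi_u(x)=u^2\frac{d^2}{dx^2}\{\chi(x/u)\iota(x)\}.$$

Then $\int\chi_u=0$ and $\|\chi_u^{(j)}\|_\infty\le C_ju^{-j}$. Because $\chi$ and its derivatives decrease rapidly, $\|\chi_u-\chi''(\cdot/u)\|_1=\tau_n$.

Let $\pi_0$ be a smooth density supported in $[-2,2]$ and positive on $[-1,1]$. For a small fixed $c_1>0$, both $\pi_\pm=\pi_0\pm c_1u^r\chi_u$ are densities. Under the two priors, $\vartheta_1,\ldots,\vartheta_J$ are independent with density $\pi_+$ or $\pi_-$.

*Step 2: the priors concentrate on $\mathcal P_n$.* Put $\omega_u=\omega(\cdot/u)/u$. Given $\vartheta$, the density of $\Delta$ is

$$J^{-1}\sum_{j=1}^J\omega_u(\cdot-\vartheta_j)=\pi_\pm*\omega_u+\zeta,$$

where $\zeta$ has prior mean zero. Independence gives $E\int(\zeta^{(j)})^2\le C_jJ^{-1}u^{-2j-1}$. The inequality $\|g\|_\infty^2\le2(\int g^2\int g'^2)^{1/2}$ then gives

$$E\|\zeta^{(j)}\|_\infty^2\le C_jJ^{-1}u^{-2j-2}=o(u^{2r-2j}),$$

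because $Ju^{2r+2}\ge32nu^{2r+4}\log n\to\infty$. With prior probability tending to one, the density is therefore $\pi_0*\omega_u+e$, where

$$\|e^{(j)}\|_\infty\le Cu^{r-j}\qquad(0\le j\le\lfloor r\rfloor+1).$$

The derivatives of $\pi_0*\omega_u$ of each fixed order are bounded. The Taylor polynomial of $e$ at zero of degree $\lfloor r\rfloor$ has bounded coefficients. For $|x|\le u$, its remainder is at most $Cu^{r-\lfloor r\rfloor-1}|x|^{\lfloor r\rfloor+1}\le C|x|^r$. For $|x|>u$, the remainder is at most $C\sum_{j\le r}u^{r-j}|x|^j\le C|x|^r$. Thus the distribution lies in $\mathcal P_n$, for a value of $B$ that does not depend on $c_0$ or on the subsequence.

*Step 3: the biases are separated.* In (12),

$$\mathcal B_n=J^{-1}\sum_{j=1}^JE_Xg_b(\vartheta_j+uX).$$

Under either prior, its variance is at most $CJ^{-1}\int g_b^2\le Cb^3/J=o(1/n)$, which is $o(u^{2r+4})$. As a distribution, $g_b''=2k(\cdot/b)/b-2\delta_0$, where $\delta_0$ is the unit point mass at zero. Integrating by parts twice,

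$$\int\chi_u(x)g_b(x+uX)\,dx=\frac{2u^2}b\int\chi(x/u)\iota(x)k\Big(\frac{x+uX}b\Big)dx-2u^2\chi(X).$$

Removing $\iota$ changes the first term on the right by at most $\tau_n$. That term then vanishes by Parseval's identity, since the two Fourier transforms are supported in the disjoint sets $\{|t|\ge1/(2u)\}$ and $\{|t|\le1/b\}$. The two prior means of $\mathcal B_n$ therefore differ by $4c_1E\chi(X)u^{r+2}+\tau_n$.

*Step 4: the data do not distinguish the priors.* The covariates and treatments have the same distribution under both priors, so we condition on them. Since $n/J$ grows at least as a power of $n$, Chernoff's bound shows that all cell counts satisfy $n_j\le2n/J$ with probability tending to one. The cells are independent. In a nonempty cell, the mean of $A_2Y-uX$ is sufficient and has distribution $N(\vartheta_j,1/n_j)$.

Let $\phi_s$ be the $N(0,s^2)$ density, and take $s^2=J/(2nu^2)$, which lies in $[16\log n,32\log n]$. Then $1/n_j\ge u^2s^2$. Convolution with a density contracts $L_1$, so the conditional total variation distance between the two mixtures is at most

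$$Jc_1u^r\|\chi_u*\phi_{us}\|_1\le CJ\|\chi''*\phi_s\|_1+\tau_n.$$

The Cauchy–Schwarz inequality and Plancherel's identity give $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$. The Fourier transform of $\chi''*\phi_s$ is $-t^2\hat\chi(t)e^{-s^2t^2/2}$. Hence

$$\|\chi''*\phi_s\|_1\le C(1+s^2)e^{-s^2/8}\le Cn^{-2}\log n,$$

and the total variation distance tends to zero.

Finally, consider the test that selects the prior whose mean of $\mathcal B_n$ is nearer to $\tilde{\mathcal B}$. By Step 4, it errs with probability at least $1/2-o(1)$ under one of the priors. By Step 3, apart from an event of vanishing probability, an error implies $|\tilde{\mathcal B}-\mathcal B_n|\ge c_1E\chi(X)u^{r+2}$. Step 2 completes the proof, with $c_2=c_1E\chi(X)$. ∎

*Proof of Theorem 2.* Let $u$ be as in Lemma 4. Suppose part 1 fails. Then, along a subsequence, there are estimators $\tilde Q$ and numbers $c_n\to0$ with

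$$\sup_{\mathcal P_n}\mathrm{pr}(|\tilde Q-Q_1|\ge c_n\rho_n)<1/4.$$

Pass to a further subsequence on which $n^{1/2}u^{r+2}$ either is bounded or tends to infinity.

In the first case, $\rho_n=O(n^{-1/2})$. Consider (12) with $\Delta=X$ and with $\mu$ equal to $0$ or $n^{-1/2}$. Both distributions lie in $\mathcal P_n$, and their values of $Q_1$ differ by $n^{-1/2}$. The total variation distance between the two samples is $2\Phi(1/2)-1<0.4$. Under one of them, $|\tilde Q-Q_1|\ge n^{-1/2}/2$ with probability at least $0.3$, a contradiction.

In the second case, $\rho_n=O(u^{r+2})$ and $n^{-1/2}=o(u^{r+2})$. By (3), the statistic $\hat Q^E-\tilde Q$ is within $o(u^{r+2})$ of $\mathcal B_n$ with probability at least $3/4-o(1)$, uniformly over $\mathcal P_n$. This contradicts Lemma 4.

In part 2, sufficiency follows from Theorem 1. If (4) fails, then $n^{1/2}u^{r+2}$ is bounded away from zero along a subsequence. An estimator with the stated expansion would give $\hat Q^E-\tilde Q=\mathcal B_n+o_p(n^{-1/2})$ uniformly, which again contradicts Lemma 4. ∎

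*Proof of Proposition 1.* Use (12) with $\mu=0$ and $\Delta=X$, so that $Q_1=E|X|$. With constant location and scale models, the estimator equals $\hat\beta_0+E_n|D_1^\top\hat\beta|$, where $\hat\beta$ is the least squares estimator and $\hat\beta_0$ its intercept.

Put $s^2=J/(2n)$. By the matrix Bernstein and Chernoff inequalities, with probability tending to one,

$$E_n(DD^\top)\succeq\Sigma/2,\qquad \max_jn_j\le2n/J,\qquad E_n1_{|X|\le s}\ge cs$$

for some $c>0$. Condition on such a design.

Each fitted contrast is normal with mean $X$. Its variance is at least $1/n_L\ge s^2$. To see this, apply $x^\top M^{-1}x\ge(x^\top e)^2/(e^\top Me)$ with $x=D_1$, $M=nE_n(DD^\top)$ and $e$ the coordinate vector of the subject's cell. The function $I(x,\sigma)-|x|$ is nonnegative and increasing in $\sigma$, and it is at least a constant multiple of $s$ when $|x|\le s\le\sigma$. The conditional mean of the estimator is therefore at least $E_n|X|+c's^2$ for some $c'>0$.

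Let $\|\beta\|_n^2=E_n(D^\top\beta)^2$. We have $|\beta_0|\le2^{1/2}\|\beta\|_n$ and $|D_1^\top\beta|\le|D^\top\beta|+|\beta_0|$. The estimator is thus a Lipschitz function of $\hat\beta$ in this norm, with a fixed constant. By the Gaussian Poincaré inequality, its conditional variance is at most $C/n$. Hence

$$\hat Q_1^{\mathrm{IQ},E}-Q_1\ge c'J/(2n)-O_p(n^{-1/2}),$$

and $J/n^{1/2}\to\infty$ proves the claim. ∎
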